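\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Opt}{OPT}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Optimal Equilibria in Flow Over Time Games\\ with a Common Sink and Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a flow over time game with a deadline, flow moves through a network of first-in-first-out queues, and each participant wants as much of her own flow as possible to arrive in time. Adamik and Sering introduced such games for finitely many atomic players and found an equilibrium of optimal throughput on parallel edges. We study general networks.

Our main result concerns selfish infinitesimal particles with a common sink and a common deadline, which enter at constant rates at any number of sources: in every network, some earliest arrival flow is an exact equilibrium. The price of stability is therefore $1$, without tolls or priorities, although the price of anarchy is known to be unbounded. For rational data, routing tables for an equilibrium of maximum throughput can be computed in polynomial time.

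For atomic players we obtain approximate equilibria, with constants that depend on the instance. With a common sink, there is an optimal profile that uses only the time and in which a player of supply rate $d$ can gain only $O(d^2)$. If the players' traffic counts are published every $h$ time units, pure $O(h)$-equilibria exist for arbitrary origins and destinations. With a common origin and destination, one of them induces an earliest arrival flow. In contrast, for two large players with a common sink and different origins, all sufficiently accurate pure equilibria can be worse than the optimum by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A basic question about selfish routing is whether a network can be used optimally by participants who are free to ignore advice. For \emph{Nash flows over time}, in which every particle minimizes its arrival time, the answer is negative. The volume that reaches the sink by a given time can be an arbitrarily small fraction of the optimum \cite{KS}. Selecting a better equilibrium does not help, because with one source and one sink the equilibrium travel times are unique \cite{OSV}.

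Many travelers, however, only need to be on time. Freight has to reach a ship before it sails, and evacuees have to reach safety before a storm. Adamik and Sering \cite{AS} built their \emph{atomic splittable flow over time games} on this objective. Each of finitely many players routes a stream of flow and is paid the volume that arrives by a deadline $H$. They showed that an equilibrium may fail to exist if the players know only the time. For parallel edges with observable exit times, they constructed an equilibrium that attains the optimum. They asked what happens in more general networks, and identified the choice of the players' information as the main difficulty.

Their equilibrium has a simple structure: all flow that departs before a certain moment is on time, and from that moment on every edge is too slow. In a general network this structure is much harder to achieve. An optimal flow must send some particles along slow routes. Later particles can overtake them on shortcuts, and one overtaking particle may displace several others. We show that optimality and this structure can nevertheless always be combined if there is a common sink. The flow that is on time can be routed so that its own queues block every shortcut, at no loss of throughput at any moment up to the deadline.

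\paragraph{Related work.}
Maximum flows over time are due to Ford and Fulkerson \cite{FF}. Earliest arrival flows, which are maximum for all horizons at once, exist by results of Gale \cite{Ga} and Philpott \cite{Ph}. Hoppe and Tardos \cite{HT} solved the transshipment problem over time. See \cite{Sk} for a survey, and \cite{KS,CCL} for the theory of Nash flows over time.

Apart from \cite{AS}, the closest work is that of Oosterwijk, Schmand and Schr\"oder \cite{OSS}, whose particles minimize a route cost subject to a deadline. Our particle game is their game with zero costs and several sources. They prove existence of equilibria by Brouwer's theorem and show that the price of anarchy is unbounded, even in series-parallel networks. Their bad equilibria remain equilibria when the costs are zero. Our question concerns the best equilibrium.

Other ways to make dynamic equilibria efficient change the game, for example by reducing capacities \cite{BFA} or by charging tolls \cite{FO,GHS}. In symmetric packet routing, the price of stability is $1$ if conflicts are settled by player priorities \cite{HPSTV}, and unbounded under edge priorities \cite{SSV}. For static games it is known that forming coalitions can reduce welfare \cite{HTW}.

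We borrow several tools. Routing by counts, and its monotonicity, is familiar from queueing networks \cite{BF}. Our sweep resembles the computation of lexicographically optimal bases \cite{Fu}, and the gadget that closes a node follows the treatment of mortal edges in \cite{Ho}. Tracking a simulated play and enforcing a plan by threats come from differential games \cite{KrS,BCR}. Our tracking rule is the greedy rule for the chairman assignment problem \cite{Ti}. Imitating an opponent already appears in the mirror strategy of \cite{AS}. The geometrically decreasing capacities in our lower bound are inspired by \cite{KS}.

\paragraph{Contribution and overview.}
Section~\ref{sec:model} describes the model. Section~\ref{sec:particles} proves the main result, Theorem~\ref{thm:main}: for particles with a common sink and deadline, some earliest arrival flow is an exact equilibrium. For rational data, it also gives a polynomial-time construction of an equilibrium that is optimal at the deadline.

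The remaining results concern approximate equilibria of atomic players. Section~\ref{sec:small} shows that, with a common sink, temporal information suffices to make an optimal flow stable up to an error quadratic in the size of the deviating player. Section~\ref{sec:counts} treats players of any size who receive traffic counts every $h$ time units. Pure $O(h)$-equilibria then exist in every game (Theorem~\ref{thm:exist}), and an optimal one exists if origin and destination are common (Theorem~\ref{thm:sym}). A common destination alone is not enough: merging the particles into two players can make the price of stability unbounded (Theorem~\ref{thm:lower}). Section~\ref{sec:final} lists open questions.

\section{Flow Over Time Games with a Deadline}\label{sec:model}

\paragraph{Game setting.}
We use the model of \cite{AS}. Let $G=(V,E)$ be a loopless directed graph with $m$ edges, transit times $\tau_e>0$ and capacities $\nu_e>0$. The edges entering and leaving $v$ form the sets $\delta_v^-$ and $\delta_v^+$. There are $n$ players and a deadline $H>0$. Player $j$ has a destination $t_j$, and her flow appears at $s_j\ne t_j$ at rate $d_j>0$ from time $0$ on. Flow cannot wait at nodes, so every node other than $t_j$ is assumed to have an outgoing edge. We write
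\[
D_v=\sum_{j:\,s_j=v}d_j,\qquad \kappa=\sum_v D_v+\sum_e\nu_e,\qquad \tau=\min_e\tau_e ,
\]
and call $v$ a \emph{source} if $D_v>0$.

\paragraph{Flow dynamics.}
Let $F^+_{e,j}(\theta)$ and $F^-_{e,j}(\theta)$ be the volumes of player $j$ that have entered and left $e$ by time $\theta$. These functions are nondecreasing and vanish for $\theta\le0$. Her cumulative arrivals at $v$ are $N_{v,j}(\theta)=\sum_{e\in\delta^-_v}F^-_{e,j}(\theta)$, plus $d_j\theta$ if $v=s_j$. Omitting the index $j$ denotes the sum over all players.

A flow is \emph{feasible} if $\sum_{e\in\delta_v^+}F^+_{e,j}=N_{v,j}$ for $v\neq t_j$, no flow of $j$ leaves $t_j$, and every edge obeys the deterministic queuing model. We use this model in its standard integrated form (see, e.g., \cite{CCL}): for $\theta\ge0$,
\begin{align}
F_e^-(\theta+\tau_e)&=\min_{0\le\xi\le\theta}\bigl\{F_e^+(\xi)+\nu_e(\theta-\xi)\bigr\},\label{eq:queue}\\
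T_e(\theta)&=\theta+\tau_e+\bigl(F_e^+(\theta)-F_e^-(\theta+\tau_e)\bigr)/\nu_e,\label{eq:exit}\\
F^-_{e,j}(T_e(\theta))&=F^+_{e,j}(\theta).\label{eq:fifo}
\end{align}
Flows are continued beyond $H$ where convenient. The functions $N_v$ and $F_e^+$ are $\kappa$-Lipschitz. The \emph{exit time} $T_e$ is Lipschitz and nondecreasing, with $T_e(0)=\tau_e$. For a path $W=(e_1,\dots,e_k)$ put $T_W=T_{e_k}\circ\dots\circ T_{e_1}$. Since exit times are monotone, a cycle never makes a route faster.

Two consequences of \eqref{eq:queue}--\eqref{eq:fifo} will be used repeatedly. First, $F_e^+$ on $[0,\theta]$ determines $F_e^-$ on $[0,T_e(\theta)]$. Second, changing $F_e^+$ by at most $\eta$ on $[0,\theta]$ changes $F_e^-$ by at most $\eta$ on $[0,\theta+\tau_e]$, and $T_e$ by at most $2\eta/\nu_e$ on $[0,\theta]$.

\paragraph{Strategies and equilibria.}
A strategy of player $j$ specifies, as a function of her information, the proportions $g_{e,j}$ in which her flow is split at each node. Her payoff is $\rho_j=N_{t_j,j}(H)$. A profile is an \emph{$\varepsilon$-equilibrium} if no player can gain more than $\varepsilon$ by changing her strategy. All strategies are pure.

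We also describe total flows by \emph{routing tables}. A table at $v$ consists of nonnegative, nondecreasing functions $\phi_e$, $e\in\delta^+_v$, with $\sum_e\phi_e(x)=x$ for $x\ge 0$. It prescribes $F_e^+=\phi_e\circ N_v$. Tables determine a unique total flow, by induction over intervals of length $\tau$. The same flow arises if all players use the time-dependent proportions $g_e=\mathrm dF_e^+/\mathrm dN_v$.

\paragraph{The system optimum.}
Suppose that there is a common sink $t$, and delete the edges leaving it. It is convenient to let a planner withhold supply and store flow at nodes. A \emph{schedule} consists of nonnegative, nondecreasing functions $B_v$ and $X_e$ that are constant from time $H$ on. The supply $B_v$ admitted at $v$ is $D_v$-Lipschitz with $B_v(0)=0$. The volume $X_e$ that has left $e$ is $\nu_e$-Lipschitz with $X_e(\tau_e)=0$. Departures must not exceed arrivals:
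\[
Y_v(\theta):=\sum_{e\in\delta_v^+}X_e(\theta+\tau_e)\ \le\ A_v(\theta):=B_v(\theta)+\sum_{e\in\delta_v^-}X_e(\theta)\qquad(\theta\ge0).
\]
The schedule is \emph{balanced} if $Y_v(H)=A_v(H)$ for all $v\ne t$. It \emph{respects} a vector $b\in[0,H]^V$ if $A_v(b_v)=A_v(H)$ for all $v$. By the Arzel\`a--Ascoli theorem, the schedules form a compact set in the uniform norm.

To \emph{cut off} $v$ at time $\lambda$ means to freeze $B_v$ and all $X_e$, $e\in\delta_v^-$, at their values at $\lambda$. This cannot violate the constraint at any other node.

\begin{lemma}\label{lem:trim}
For every schedule that respects $b$, there is a balanced schedule that respects $b$ and has the same function $A_t$.
\end{lemma}
\begin{proof}
Among the schedules that respect $b$ and have this $A_t$, choose one that minimizes $\sum_vA_v(H)$. If $Y_v(H)<A_v(H)$ for some $v\neq t$, cut off $v$ at a time $\lambda$ with $A_v(\lambda)=Y_v(H)$. The result is another such schedule with a smaller sum.
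\end{proof}

Let $\Opt(\theta)$ be the largest value of $A_t(\theta)$ over all schedules. Balanced schedules are the classical flows over time with storage, from a super source joined to each source $v$ by an edge of capacity $D_v$ and transit time $0$. Hence $\Opt(\theta)$ is the value of a maximum flow over time, and a single schedule attains it for all $\theta\le H$ \cite{Ga,Ph,Sk}. The supplies and outflows of a feasible flow, frozen at $H$, form a schedule, so $N_t\le\Opt$ on $[0,H]$. If equality holds throughout, we call the feasible flow an \emph{earliest arrival flow}.

\section{Selfish Particles}\label{sec:particles}

In this section there is a common sink $t$ and each particle acts alone. A particle that leaves the source $s$ at time $\theta$ \emph{can be on time} if $T_W(\theta)<H$ for some $s$-$t$ path $W$. A feasible flow is a \emph{deadline equilibrium} if almost every particle that can be on time is on time, that is, if $N_t(H)$ equals the volume of these particles.

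We certify equilibria as follows. A \emph{barrier} of a flow is a vector $\ell\in[0,H]^V$ with $\ell_t=H$ such that every edge $e=uv$ satisfies
\begin{align}
T_e(\ell_u)&\ge\ell_v,\tag{B1}\label{eq:B1}\\
F_e^+(\ell_u)&=F_e^-(\ell_v).\tag{B2}\label{eq:B2}
\end{align}
Call flow at $v$ \emph{early} if it is there before $\ell_v$, and \emph{late} otherwise. By \eqref{eq:B1}, late flow stays late on every route. By \eqref{eq:B2}, early flow stays early on the routes it takes.

Note that the earliest arrival times from given departure times at one or more sources, capped at $H$, always satisfy \eqref{eq:B1}. In part (ii) of the next lemma we also allow flows in which a source $s$ stops emitting at time $\ell_s$.

\begin{lemma}\label{lem:barrier}
Let $f$ be a feasible flow, and let $\ell\in[0,H]^V$ satisfy $\ell_t=H$ and \eqref{eq:B1}.
\begin{enumerate}
\item We have $\rho_j\le d_j\ell_{s_j}$ for all $j$. If $\ell$ is a barrier, equality holds and $f$ is a deadline equilibrium.
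\item Let $\ell$ be a barrier, and let $f$ be given by routing tables or time-dependent proportions. If the supply and the routing rule at each node $v$ are changed only after time $\ell_v$, then each $N_v$ is unchanged on $[0,\ell_v]$ and $\ell$ remains a barrier.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Summing flow conservation at time $\ell_v$ over all $v\ne t$ gives
\[
d_j\ell_{s_j}-\rho_j=\sum_{e=uv}\bigl(F^+_{e,j}(\ell_u)-F^-_{e,j}(\ell_v)\bigr).
\]
Each term is nonnegative by \eqref{eq:fifo} and \eqref{eq:B1}. Under \eqref{eq:B2}, the terms of each edge sum to zero over the players, so they all vanish. Then $N_t(H)=\sum_sD_s\ell_s$. By \eqref{eq:B1}, no particle that leaves $s$ at or after $\ell_s$ can be on time, so $f$ is an equilibrium.

(ii) Suppose that every $N_u$ is unchanged up to time $\min\{\theta,\ell_u\}$, as is the case for $\theta=0$. Then the outflow of $e=uv$ is unchanged up to $T_e(\min\{\theta,\ell_u\})\ge\min\{\theta+\tau,\ell_v\}$. So the hypothesis also holds for $\theta+\tau$, and by induction for all $\theta$. In particular, no quantity in \eqref{eq:B1} or \eqref{eq:B2} changes.
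\end{proof}

Thus the late particles cannot break a barrier even by deviating together. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any network with a common sink, any rates $D_v$ and any deadline $H$.
\begin{enumerate}
\item Some earliest arrival flow has a barrier. It is thus a deadline equilibrium, and the price of stability is $1$.
\item There are piecewise linear routing tables whose flow has a barrier $\ell$, satisfies $N_t(H)=\Opt(H)$, and is split evenly at each node $v\neq t$ after time $\ell_v$. For rational data, such tables can be computed in polynomial time.
\end{enumerate}
\end{theorem}

As an example, take unit capacities, edges $su,uv,vt$ of transit time $1$, edges $sv,ut$ of transit time $3$, and $D_s=2$, $H=7$. The Nash flow over time delivers $4$ units. The optimum is $6$ and is attained by using the two outer paths during $[0,3)$. This is not an equilibrium, because a particle leaving just after time $3$ can be on time along $s,u,v,t$.

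Instead, split evenly at $s$ until time $2.5$ and use only $su$ during $[2.5,3)$. At $u$, use $ut$ during $[2,4)$ and $uv$ otherwise. This is an earliest arrival flow with barrier $(\ell_s,\ell_u,\ell_v,\ell_t)=(3,4.5,5.5,7)$. The last early particles build up queues on $su$ and $vt$ that are just long enough to close the shortcut.

In general, we choose an optimal schedule in which the last arrivals at the nodes are as early as possible, giving priority to the nodes that are used longest. Suppose that a late particle could reach some node $v$ before the last scheduled arrival there. Then a little late flow could replace the last flow arriving at $v$. This would close $v$ earlier and delay only nodes that close earlier still, contradicting the choice of the schedule.

\paragraph{Closing the nodes early.}
For part (i), call a schedule \emph{optimal} if $A_t=\Opt$ on $[0,H]$. For part (ii), require this only at time $H$. The next three lemmas hold for either meaning.

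A vector $b\in[0,H]^V$ with $b_t=H$ is \emph{admissible} if some optimal schedule respects it. The admissible vectors form a closed set that contains $(H,\dots,H)$, and raising entries preserves admissibility. For $Z\subseteq V\setminus\{t\}$, let $b[Z\to\lambda]$ be $b$ with all entries in $Z$ replaced by $\lambda$. An admissible $b$ is \emph{irreducible} if there are no $v\ne t$ and $\lambda\in[0,b_v)$ for which $b[Z_v\to\lambda]$ is admissible, where
\[
Z_v=\{v\}\cup\{w: b_w<b_v\}.
\]
This operation lowers $b_v$ and may raise the smaller entries.

\begin{lemma}\label{lem:sweep}
An irreducible vector exists. It can be found in fewer than $|V|$ phases, with $O(|V|^2)$ evaluations of
$\lambda_b(Z)=\min\{\lambda\ge0: b[Z\to\lambda]\text{ is admissible}\}$.
\end{lemma}
\begin{proof}
Start with $b=(H,\dots,H)$ and $U=V\setminus\{t\}$. While $U\ne\emptyset$, perform the following phase. Put $\lambda=\lambda_b(U)$ and replace $b$ by $b[U\to\lambda]$. Call $Z\subseteq U$ \emph{movable} if $Z=\emptyset$ or $\lambda_b(Z)<\lambda$. Subsets of movable sets are movable, and $U$ is not movable. One greedy pass through $U$ therefore finds an inclusion-maximal movable set $Z\subsetneq U$. Continue with $U=Z$.

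Let $v$ leave $U$ in this phase. The nodes outside $Z$ keep their current entries, which are at least $b_v=\lambda$. The nodes in $Z$ end with entries below $\lambda$. So $Z_v=Z\cup\{v\}$ for the final vector. This set was not movable, which is the required condition for $v$.
\end{proof}

\paragraph{From schedules to queues.}
Fix an irreducible $b$ and, by Lemma~\ref{lem:trim}, a balanced optimal schedule that respects it. For $e\in\delta_v^+$ define
\begin{equation}\label{eq:table}
\phi_e(Y_v(\theta))=X_e(\theta+\tau_e),\qquad
\phi_e(Y_v(H)+x)=X_e(H)+\frac{x}{|\delta_v^+|}\qquad(\theta,x\ge0).
\end{equation}
The summands of $Y_v$ are continuous and nondecreasing, so these are well-defined routing tables. For each source $s$ let $r_s=B_s(H)/D_s$, and note that $r_s\le b_s$. Let $f$ be the flow obtained from these tables when each source $s$ emits at rate $D_s$ until time $r_s$ and then stops. The next two lemmas refer to this flow.

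\begin{lemma}\label{lem:real}
We have $X_e\le F_e^-\le X_e(H)$ and $A_v\le N_v\le A_v(H)$ at all times. For $e=uv$, the function $F_e^+$ equals $X_e(H)$ from time $b_u$ on, and $F_e^-$ equals $X_e(H)$ from time $b_v$ on.
\end{lemma}
\begin{proof}
Suppose that the bounds on all $F_e^-$ hold on $[0,\theta]$, as they do for $\theta=0$. The supply of a source $s$ up to time $\xi$ is $\min\{D_s\xi,B_s(H)\}$, which lies between $B_s(\xi)$ and $B_s(H)$. So the bounds on $N_v$ hold on $[0,\theta]$.

For $u\neq t$, balance gives $Y_u\le N_u\le Y_u(H)$ on this interval. Applying $\phi_e$ for $e\in\delta_u^+$ yields
\[
X_e(\xi+\tau_e)\le F_e^+(\xi)\le X_e(H)\qquad(0\le\xi\le\theta).
\]
Since $X_e$ is $\nu_e$-Lipschitz, \eqref{eq:queue} gives the bounds on $F_e^-$ on $[0,\theta+\tau]$. This completes the induction. The remaining claims follow from $A_u(b_u)=A_u(H)=Y_u(H)$ and $X_e(b_v)=X_e(H)$.
\end{proof}

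In particular, the supplies and outflows of $f$ form an optimal schedule that respects $b$. The next lemma is the main step.

\begin{lemma}\label{lem:key}
For every source $s$ and every path $W$ from $s$ to a node $v$, including the path without edges, we have $T_W(r_s)\ge b_v$.
\end{lemma}
\begin{proof}
Take a counterexample with as few edges as possible. Let its nodes be $s=v_0,\dots,v_k=v$ and its edges $e_1,\dots,e_k$. Put $\theta_0=r_s$ and $\theta_i=T_{e_i}(\theta_{i-1})$. Then $\theta_k<b_v$, and by minimality
\begin{equation}\label{eq:order}
b_{v_i}\le\theta_i<\theta_k\qquad(i<k).
\end{equation}
By Lemma~\ref{lem:real}, all flow of $e_i$ has entered it by time $\theta_{i-1}$. By \eqref{eq:fifo}, it has left by time $\theta_i$.

We add a small volume $\eta>0$ along $W$ to the schedule formed by $f$. Put $\gamma_0=1/D_s$ and $\gamma_i=\gamma_{i-1}+1/\nu_{e_i}$. Admit the new flow at $s$ at rate $D_s$ during $[\theta_0,\theta_0+\gamma_0\eta]$. Let it leave $e_i$ at rate $\nu_{e_i}$ during
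\[
[\theta_i+\gamma_{i-1}\eta,\ \theta_i+\gamma_i\eta].
\]
No other flow uses this supply or these edges at these times, so the rate bounds hold. Since $\theta_i-\tau_{e_i}\ge\theta_{i-1}$, the new flow departs from $v_{i-1}$ only after it has arrived there completely.

Let $\lambda=b_v-\eta/\kappa$. Choose $\eta$ so small that $\theta_k+\gamma_k\eta\le\lambda$, and that $b_w\le\lambda$ whenever $b_w<b_v$. All new flow then reaches $v$ by time $\lambda<H$, and we have a schedule. If $v=t$, it delivers $\Opt(H)+\eta$, which is impossible.

If $v\ne t$, cut off $v$ at time $\lambda$. This removes at most $\kappa(b_v-\lambda)=\eta$ units from the arrivals at $v$, all of them after time $\lambda$. The $\eta$ new units arrive by $\lambda$. Hence the cumulative arrivals at $v$ are at no time smaller than in $f$, and we still have a schedule. It is optimal because the arrivals at $t$ are unchanged. All nodes of $W$ lie in $Z_v$ by \eqref{eq:order}, so it respects $b[Z_v\to\lambda]$. This contradicts irreducibility.
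\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\ell_v$ be the minimum of $H$ and of all values $T_W(r_s)$, where $W$ is a path from a source $s$ to $v$. Then \eqref{eq:B1} holds. Lemma~\ref{lem:key} gives $\ell\ge b$. Hence $\ell_t=H$, and \eqref{eq:B2} follows from Lemma~\ref{lem:real}. For each source we have $\ell_s\le r_s\le b_s\le\ell_s$, so $\ell_s=r_s$.

Now let the sources continue to emit after the times $r_s$, and keep the tables. By Lemma~\ref{lem:barrier}(ii), the resulting feasible flow has the barrier $\ell$ and the same arrivals at $t$ on $[0,H]$. These arrivals are optimal.
\end{proof}

\paragraph{Computation.}
The proof just given applies to both meanings of optimality. It also gives $N_v(\ell_v)=Y_v(H)$ for $v\neq t$, so later flow is split evenly by \eqref{eq:table}. For part (ii) it remains to find a piecewise linear schedule and to bound the running time. We use the following known result.

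\begin{proposition}[\cite{HT,FT}; see \cite{Sk} for real data]\label{prop:HT}
Consider a network with capacities, nonnegative transit times, a horizon $H$, and terminals whose supplies and demands sum to zero. For a set $S$ of terminals, let $\beta(S)$ be its net supply, and let $o(S)$ be the value of a maximum flow over time from the sources in $S$ to the sinks outside $S$. A flow over time meeting all supplies and demands exists if and only if $o(S)\ge\beta(S)$ for all $S$, whether or not storage is allowed. In that case there is one with piecewise constant rates. For rational data, existence can be decided and such a flow computed in polynomial time.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We express admissibility of $b$ as a transshipment problem. Give the super source a supply, and $t$ a demand, of $\Opt(H)$. Split each $v\in V\setminus\{t\}$ into a node $v'$ that receives its incoming edges and a node $v''$ that keeps its outgoing edges. Join them by a \emph{gate} $v'v''$ of transit time $0$. Add an auxiliary source with an edge to $v'$ of transit time $b_v$, and an auxiliary sink with an edge from $v''$ of transit time $0$. These three edges have capacity $\kappa$. The auxiliary supply and demand both equal $\kappa(H-b_v)$.

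A balanced optimal schedule that respects $b$ gives a transshipment: its flow passes each gate before $b_v$, and the auxiliary flow passes afterwards.

Conversely, take a transshipment and define $A_v$ and $Y_v$ from its flow on the original edges and on those leaving the super source. Let $\Gamma_v$ be the cumulative flow through the gate. Then $\Gamma_v(H)=A_v(H)+\kappa(H-b_v)$, so $\Gamma_v(b_v)\ge A_v(H)$. On $[0,b_v]$ no auxiliary flow of $v$ has reached $v'$, so $Y_v\le\Gamma_v\le A_v$ there. Hence $A_v(b_v)=A_v(H)$. Moreover $Y_v(H)=\Gamma_v(H)-\kappa(H-b_v)=A_v(H)$, so $Y_v\le A_v$ also holds after $b_v$. We have obtained a balanced optimal schedule that respects $b$.

By Proposition~\ref{prop:HT}, the schedule can thus be chosen piecewise linear, and then so are the tables \eqref{eq:table}. For rational input, we can test admissibility and compute the tables in polynomial time.

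It remains to evaluate $\lambda_b(Z)$. Scale time and volume so that all data of the game are integers. By \cite{FF}, $o(S)$ is the maximum of $H|x|-\sum_e\tau_ex_e$ over the finitely many integral static flows $x$ between the relevant terminals. In the same way, $\Opt(H)$ is an integer. So admissibility of $b$ depends only on the signs of finitely many affine functions of $b$ with integer coefficients. In each of them, the coefficient of every $b_v$ has absolute value at most $2\kappa$.

If $\lambda_b(Z)>0$, one of these functions is nonconstant along $\lambda\mapsto b[Z\to\lambda]$ and vanishes at $\lambda_b(Z)$. Each phase of Lemma~\ref{lem:sweep} therefore multiplies a common denominator of $b$ by at most $2\kappa|V|$. Every value that we need lies in $[0,H]$ and has denominator at most $(2\kappa|V|)^{|V|}$. Binary search followed by continued fraction rounding finds it exactly in polynomial time.
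\end{proof}

\section{Small Players with Temporal Information}\label{sec:small}

An atomic player has an option that a particle lacks: she can reroute her early flow to make room for her late flow. With temporal information only, exact equilibria can therefore fail to exist even on two parallel edges \cite[Theorem~1]{AS}. We show that, for a suitable optimal profile, the possible gain is of second order in the size of the player.

\begin{theorem}\label{thm:small}
Fix a network with a common sink, a deadline $H$ and total rates $D_v$. There are a constant $C$ and a strategy $g$, given by right-continuous step functions of time, such that the following holds however the rates $D_v$ are divided among players. If all players use $g$, the total payoff is $\Opt(H)$. If players of total rate $d$ deviate in any way, then no player $j$ gains more than $C\,d\,d_j$.
\end{theorem}

A single deviator thus gains at most $Cd_j^2$, whatever information she has. The idea is that the late flow of the other players spreads over all routes, so that every route gets strictly slower behind the barrier. A small player can move the barrier only slightly.

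\begin{proof}
Let $f$, $\phi$ and $\ell$ be as in Theorem~\ref{thm:main}(ii). For $e\in\delta_v^+$ put $g_e(\theta)=\phi_e'(N_v(\theta))$, using right derivatives. These are right-continuous step functions, say with at most $p$ steps, and $F_e^+(\theta)=\int_0^\theta g_e\,\mathrm dN_v$. If everybody uses $g$, the total flow is $f$, and $\rho_j=d_j\ell_{s_j}$ by Lemma~\ref{lem:barrier}. The constants below do not depend on the division into players.

We first show that there is a $c>0$ such that, for every source $s$ and every $s$-$t$ path $W$,
\begin{equation}\label{eq:slope}
T_W(\ell_s+\varepsilon)\ge H+c\,\varepsilon\qquad(\varepsilon\ge0).
\end{equation}
Let $a_i$ and $a_i'$ be the times at which the $i$-th node $v_i$ of $W$ is reached after departures at $\ell_s$ and at $\ell_s+\varepsilon$. At least $D_s\varepsilon$ units arrive at $v_0=s$ during $[a_0,a_0']$. By \eqref{eq:B1} we have $a_i\ge\ell_{v_i}$, so the flow arriving at $v_i\neq t$ during $[a_i,a_i']$ is split evenly. At least a fraction $1/m$ of it takes the next edge of $W$ and reaches $v_{i+1}$ during $[a_{i+1},a'_{i+1}]$. At the last node $v_k=t$ we obtain $\kappa(a_k'-a_k)\ge D_s\varepsilon\, m^{-|V|}$ and $a_k\ge H$. This proves \eqref{eq:slope}.

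Let $\hat f$ be any feasible flow in which all players except the deviators follow $g$. Let $M_v$ be the deviators' part of $\hat N_v$. For $\theta\le H$ we have $\sum_vM_v(\theta)\le dH+\sum_vM_v(\theta-\tau)$, and so $M_v(H)\le\lceil H/\tau\rceil Hd$. For $e\in\delta_v^+$ and $\theta\le H$,
\[
|\hat F_e^+(\theta)-F_e^+(\theta)|
\le M_v(H)+\Bigl|\int_0^\theta g_e\,\mathrm d(\hat N_v-N_v)\Bigr|
\le M_v(H)+2p\max_{[0,\theta]}|\hat N_v-N_v|.
\]
Let $\Delta(\theta)$ be the largest value of $|\hat F_e^+-F_e^+|$ on any edge up to time $\theta$. By \eqref{eq:queue}, $\Delta(\theta)\le 2pm\,\Delta(\theta-\tau)+O(d)$. Iterating $\lceil H/\tau\rceil$ times gives $\Delta(H)=O(d)$. Hence $|\hat T_e-T_e|=O(d)$ on $[0,H]$.

Suppose that $\hat T_W(\ell_s+\varepsilon)<H$. All intermediate times along $W$ then lie in $[0,H]$. Since the $T_e$ are Lipschitz, $T_W(\ell_s+\varepsilon)\le H+O(d)$. By \eqref{eq:slope}, $\varepsilon<Cd$ for a suitable constant $C$.

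Finally, let $\hat\ell$ be the earliest arrival times in $\hat f$ for a departure from $s_j$ at $\ell_{s_j}+Cd$, capped at $H$. We have just shown that $\hat\ell_t=H$. Lemma~\ref{lem:barrier}(i) gives $\hat\rho_j\le d_j(\ell_{s_j}+Cd)$.
\end{proof}

\section{Information on Traffic Counts}\label{sec:counts}

Large players must be able to react to each other. Exit times reveal nothing about the flow on an edge without a queue, so we let the players observe counts instead. Fix $h>0$ and call $[kh,(k+1)h)$ \emph{round} $k$. At the start of round $k$, all players receive a \emph{report} containing the numbers $F^+_{e,j}(kh)$. A strategy may depend on the reports received so far and, measurably, on the time. Every profile induces a unique feasible flow, by induction over the rounds and over intervals of length $\tau$.

For $h\ge H$ this is temporal information only, so exact equilibria need not exist. We show that the error is at most linear in $h$.

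\paragraph{Existence in all networks.}
We need two estimates. The first says that the composition of an outflow depends stably on the inflows.

\begin{lemma}\label{lem:edge}
Let two feasible flows satisfy $|F^+_{e,j}-\hat F^+_{e,j}|\le\eta$ on $[0,\theta]$ for all $j$. Then $|F^-_{e,j}-\hat F^-_{e,j}|\le(2n+1)\eta$ on $[0,\theta+\tau_e]$ for all $j$.
\end{lemma}
\begin{proof}
For $\zeta\in[\tau_e,\theta+\tau_e]$ choose $\xi,\hat\xi\in[0,\theta]$ with $T_e(\xi)=\hat T_e(\hat\xi)=\zeta$. All inflows are nondecreasing, so \eqref{eq:fifo} gives
\begin{align*}
|F^-_{e,j}(\zeta)-\hat F^-_{e,j}(\zeta)|
&\le\eta+|F^+_{e,j}(\xi)-F^+_{e,j}(\hat\xi)|
\le\eta+|F_e^+(\xi)-F_e^+(\hat\xi)|\\
&\le\eta+n\eta+|F_e^-(\zeta)-\hat F_e^-(\zeta)|.
\end{align*}
The last term is at most $n\eta$ by \eqref{eq:queue}.
\end{proof}

For the second estimate, let $x_e$ and $y_e$, $e\in\delta_v^+$, be nondecreasing functions that vanish at $0$. We say that $x$ \emph{tracks} $y$ if, in each round, $x_e$ grows only on edges that minimize $x_e-y_e$ at the start of the round.

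\begin{lemma}\label{lem:track}
Suppose that $x$ tracks $y$, that $\sum_ex_e$ is $\kappa$-Lipschitz, and that $|\sum_e(x_e-y_e)|\le\eta$ on $[0,\theta]$. Then $|x_e-y_e|\le m(\eta+\kappa h)$ on $[0,\theta]$ for all $e$.
\end{lemma}
\begin{proof}
If $x_e$ grows in a round, then $x_e-y_e\le\eta$ at its start, and so $x_e-y_e\le\eta+\kappa h$ throughout the round. In other rounds $x_e-y_e$ does not increase. Thus this upper bound always holds, for all edges. The bound on the sum then gives $x_e-y_e\ge-\eta-(m-1)(\eta+\kappa h)$.
\end{proof}

\begin{theorem}\label{thm:exist}
For every atomic splittable flow over time game, with arbitrary origins and destinations, there is a constant $C$ such that, for every $h>0$, the game with reports every $h$ time units has a pure $Ch$-equilibrium.
\end{theorem}
\begin{proof}
Define a finite \emph{virtual game} with perfect information. In each round that starts before $H$, the players move in a fixed order. A move of player $j$ selects one outgoing edge at every node other than $t_j$, and this edge takes all her flow there during the round. The payoffs are those of the resulting feasible flow. By backward induction \cite{Ku}, the virtual game has a pure equilibrium $\sigma$. Let $a^*$ be its play and $\rho^*$ its payoffs.

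In the real game, all players follow $a^*$ until a report shows that some player has sent positive volume into an edge that was not prescribed for her. Let $j$ be the first such player, with ties broken by index. She continues arbitrarily. The others simulate a virtual play, with flow $\hat f$, which equals $a^*$ in all past rounds. In the current round and in each later round $k$, they proceed as follows.
\begin{itemize}
\item The virtual move of $j$ selects at each node an edge that minimizes $\hat F^+_{e,j}(kh)-F^+_{e,j}(kh)$.
\item The virtual moves of all other players are given by $\sigma$.
\item In the real game, each $i\ne j$ uses at each node an edge that minimizes $F^+_{e,i}(kh)-\hat F^+_{e,i}(kh)$.
\end{itemize}
Ties are broken by a fixed order of the edges. All of this is determined by the reports available at time $kh$. Without deviations, the payoffs are $\rho^*$.

Suppose that only $j$ deviates. If she never sends positive volume into an unprescribed edge, nothing changes. Otherwise let $k_0$ be the first round in which she does. The real and virtual flows agree up to time $k_0h$, so at the start of each round $k\le k_0$ every edge is a minimizer. In later rounds the rules above apply. Thus at every node the virtual inflows of $j$ track her real inflows, and the real inflows of each $i\ne j$ track her virtual inflows.

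Let $\Delta(\theta)$ be the largest value of $|F^+_{e,i}-\hat F^+_{e,i}|$ over all edges and players up to time $\theta$. By Lemma~\ref{lem:edge}, $|N_{v,i}-\hat N_{v,i}|\le m(2n+1)\Delta(\theta-\tau)$ on $[0,\theta]$. Lemma~\ref{lem:track} gives
\[
\Delta(\theta)\le m^2(2n+1)\,\Delta(\theta-\tau)+m\kappa h\qquad(\theta\le H).
\]
Hence $\Delta(H)=O(h)$, and the real and virtual payoffs of $j$ differ by $O(h)$. In the virtual play all other players follow $\sigma$, so her virtual payoff is at most $\rho_j^*$.
\end{proof}

\paragraph{A common origin and destination.}
In a symmetric game the players can enforce the optimum with a much simpler rule: each of them imitates the total traffic. The rule uses only the time, the latest total counts and the player's own latest counts. Put $\alpha_j=d_j/\sum_id_i$.

\begin{theorem}\label{thm:sym}
For every game with a common origin and a common destination $t$, there is a constant $C$ such that, for every reporting interval $h>0$, some profile has the following properties. It induces an earliest arrival flow with $N_{t,j}=\alpha_j\Opt$ on $[0,H]$. If any set $S$ of players deviates, then
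\[
\sum_{j\in S}N_{t,j}(\theta)\le\sum_{j\in S}\alpha_j\Opt(\theta)+Ch\qquad\text{for all }\theta\le H.
\]
\end{theorem}
\begin{proof}
Let $g$ be the proportions of the flow in Theorem~\ref{thm:main}(i). At the start of each round and at each node $v$, player $i$ compares the values $F^+_{e,i}-\alpha_iF^+_e$ for $e\in\delta_v^+$. If they are all equal, she uses $g$ at $v$ during the round. Otherwise she uses an edge with the smallest value.

As long as all players use $g$, equation \eqref{eq:fifo} and induction give $F^\pm_{e,i}=\alpha_iF_e^\pm$. All compared values are then zero, so they continue to use $g$. This proves the first claim.

Now let the players in $S$ deviate, and let $i\notin S$. At each node, her inflows track the functions $\alpha_iF_e^+$. Let $\Delta(\theta)$ be the largest value of $|F^+_{e,i}-\alpha_iF_e^+|$ on any edge up to time $\theta$. By \eqref{eq:fifo}, $|F^-_{e,i}-\alpha_iF_e^-|\le\Delta(\theta-\tau)$ on $[0,\theta]$. Her share of the supply is exactly $\alpha_i$, so $|N_{v,i}-\alpha_iN_v|\le m\Delta(\theta-\tau)$ on this interval. Lemma~\ref{lem:track} gives $\Delta(\theta)\le m^2\Delta(\theta-\tau)+m\kappa h$, and so $\Delta(H)=O(h)$.

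Thus $N_{t,i}\ge\alpha_iN_t-O(h)$ on $[0,H]$ for each $i\notin S$. This leaves at most $\sum_{j\in S}\alpha_jN_t+O(h)$ for the deviators, and $N_t\le\Opt$.
\end{proof}

The bound holds for all $\theta\le H$ at once. The same profile is therefore also an optimal $Ch$-equilibrium for the average arrived flow $\frac1H\int_0^HN_{t,j}(\theta)\,\mathrm d\theta$, an objective suggested in \cite{AS}.

\paragraph{Different origins.}
With a common sink, the optimum is approximately stable if the players are small or if they share their origin. We finally show that this fails badly when neither condition holds.

\begin{theorem}\label{thm:lower}
For every integer $k\ge6$ there is a two-player game on an acyclic network with a common sink and $\Opt(H)\ge k-2$ that has the following property. For every reporting interval $h$ and every $\varepsilon\le1/(4k)$, each pure $\varepsilon$-equilibrium has total payoff at most $3$.
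\end{theorem}

For $\varepsilon>0$ and small $h$, such equilibria exist by Theorem~\ref{thm:exist}. In the construction, player~2 cannot commit to staying away from an edge that player~1 needs. Player~1 protects it by sending one unit of flow down a long chain ahead of player~2, and this unit blocks $k-1$ exits on its way.

\begin{proof}
Let $R$ be large, $H=R^{k+1}$, $d_1=1$ and $d_2=RH$. Terms $o(1)$ refer to $R\to\infty$ for fixed $k$, uniformly in $h$ and in the strategies. The nodes are $s_1,s_2,v_0,\dots,v_k,w,t$, and the edges are as follows.
\[
\begin{array}{l|c|c}
\text{edge}&\text{transit time}&\text{capacity}\\\hline
s_1v_0,\ v_kw&1&1\\
s_2v_0&2&d_2\\
s_1w&R^k&1\\
\text{chain edges }c_i=v_{i-1}v_i\ \ (1\le i\le k)&1&R^{-i}\\
\text{exits }v_it\ \ (1\le i<k)&H-R^i&1\\
\text{final edges }v_kt,\ wt&1&1/H
\end{array}
\]
Queues form only on chain edges and final edges. The exit at $v_i$ is on time when entered by time $R^i$. Each final edge delivers at most $1$. Flow that enters a final edge by time $3R^k$, with at most $1-4/R$ units ahead of it, is on time.

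If each $v_i$, $1\le i<k$, sends its flow to the exit until time $R^i$ and along the chain afterwards, every exit delivers $1-o(1)$. Hence $\Opt(H)\ge k-2$ for large $R$.

Call the flow of player~1 that enters $c_1$ before time $2$ the \emph{front}. Its volume is at most $1$, and it precedes all other flow on every chain edge that it uses. From time $2$ on, player~2 necessarily enters $c_1$ at rate $d_2$. So, apart from the front, at most $H/(Rd_2)=o(1)$ units of player~1 pass $c_1$ by time $H$.

Fix an $\varepsilon$-equilibrium and put $\theta_0=R^{k-1}$. Let $y$ be the volume of its front, let $z$ be the volume that player~1 sends into exits by time $\theta_0$, and let $x=y-z$.

\emph{Step 1: player 1 gets almost $2$.}
She could send her supply of $[0,1)$ along the whole chain and into $v_kt$, and all later supply to $w$. Her front then reaches $v_k$ by time $3R^k$ and is first on $v_kt$. No flow of player~2 reaches $v_k$ before time $R^k$. By time $R^k+2$, the edge $wt$ has thus received one unit of player~1 and only $o(1)$ of player~2. Each final edge delivers $1-o(1)$ for player~1. In the equilibrium we therefore have
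\begin{equation}\label{eq:p1}
\rho_1\ge2-\varepsilon-o(1).
\end{equation}

\emph{Step 2: $x$ is almost $1$.}
Consider the following deviation of player~2. She keeps her strategy until time $\theta_0$ and uses no exit afterwards. At $v_k$ she then takes $v_kw$ until time $R^k-1$, and $v_kt$ from that time on. Her payoff from the exits is unchanged. However player~1 reacts, at most $x+o(1)$ units of player~1 reach $v_k$ by time $H$.

The exit at $v_i$ takes at most $R^{-i}\theta_0$ units before $\theta_0$ and at most $2$ units during $[\theta_0,H]$, hence at most $3R^{-i}\theta_0$ in total. If $F^-_{c_i}(\theta)\ge R^{-i}(\theta-a)$ on $[0,H]$ for some $a\ge0$, then
\[
F^+_{c_{i+1}}(\theta)\ge R^{-i}\max\{0,\theta-a-3\theta_0\},
\]
and \eqref{eq:queue} gives $F^-_{c_{i+1}}(\theta)\ge R^{-i-1}(\theta-a-3\theta_0-1)$. Starting from $F^-_{c_1}(\theta)\ge(\theta-3)/R$, we obtain
\[
R^{-k}\theta-o(1)\le N_{v_k}(\theta)\le R^{-k}\theta\qquad(0\le\theta\le H).
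\]

So player~2 sends at least $1-x-o(1)$ units into $v_kw$ during $[\theta_0,R^k-1]$. They reach $w$ before any flow from $s_1w$, so they are within the first unit that enters $wt$, and all but $o(1)$ of them are on time. By time $3R^k$ she also sends at least $2-x-o(1)\ge1-o(1)$ units into $v_kt$. This edge therefore delivers $1-o(1)$, of which at most $x+o(1)$ belongs to player~1.

The deviation earns player~2 at least $2-2x-o(1)$ on the final edges. In the equilibrium she gets at most $\varepsilon$ less there, which leaves at most $2x+\varepsilon+o(1)$ for player~1. Since $z+x=y\le1$,
\[
\rho_1\le z+2x+\varepsilon+o(1)\le1+x+\varepsilon+o(1).
\]
Together with \eqref{eq:p1}, this gives $1-x\le2\varepsilon+o(1)$.

\emph{Step 3: the exits deliver almost nothing.}
In the equilibrium, player~1 gets at most $z\le1-x$ from the exits. For $1\le i<k$, at most one unit reaches $v_i$ by time $R^i\le\theta_0$. If some of it belongs to player~2, then the whole front has already either reached $v_i$ or taken an earlier exit. In that case at least $x$ of it belongs to player~1. So player~2 gets at most $1-x$ from each exit. The total payoff is at most
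\[
2+k(1-x)\le2+2k\varepsilon+o(1),
\]
which is at most $3$ for large $R$.
\end{proof}

On the same network and with the same supplies, independent particles attain $\Opt(H)$ in equilibrium by Theorem~\ref{thm:main}. The loss is caused entirely by placing them under the control of two players.

\section{Further Research}\label{sec:final}

Our equilibria for particles are exact, while those for atomic players are approximate. We do not know whether symmetric games have exact equilibria when the counts are observed continuously. Instantaneous imitation would suffice, but it is unclear how to allow it while ensuring that every profile induces a unique flow.

The constants in Theorems~\ref{thm:small}, \ref{thm:exist} and~\ref{thm:sym}, as proved here, can be exponential in $H/\tau$. It would be useful to know when polynomial bounds are possible. The algorithm of Theorem~\ref{thm:main} uses binary search and general transshipment computations, and a direct strongly polynomial construction of a barrier would be of interest.

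Finally, Theorem~\ref{thm:main} uses a single deadline, whereas the particles of a Nash flow over time care about all deadlines at once. The price of stability for preferences between these two cases, such as different deadlines for different particles, remains to be determined.

\begin{thebibliography}{99}\small
\bibitem{AS} A.~Adamik and L.~Sering. Atomic splittable flow over time games. In \emph{SAND 2022}, LIPIcs 221. arXiv:2010.02148.
\bibitem{BF} F.~Baccelli and S.~Foss. Ergodicity of Jackson-type queueing networks. \emph{Queueing Systems} 17, 1994.
\bibitem{BFA} U.~Bhaskar, L.~Fleischer and E.~Anshelevich. A Stackelberg strategy for routing flow over time. \emph{Games Econ. Behav.} 92, 2015.
\bibitem{BCR} R.~Buckdahn, P.~Cardaliaguet and C.~Rainer. Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.} 43, 2004.
\bibitem{CCL} R.~Cominetti, J.~Correa and O.~Larr\'e. Dynamic equilibria in fluid queueing networks. \emph{Oper. Res.} 63, 2015.
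\bibitem{FT} L.~Fleischer and \'E.~Tardos. Efficient continuous-time dynamic network flow algorithms. \emph{Oper. Res. Lett.} 23, 1998.
\bibitem{FF} L.~R.~Ford and D.~R.~Fulkerson. Constructing maximal dynamic flows from static flows. \emph{Oper. Res.} 6, 1958.
\bibitem{FO} D.~Frascaria and N.~Olver. Algorithms for flows over time with scheduling costs. arXiv:1912.00082.
\bibitem{Fu} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} 5, 1980.
\bibitem{Ga} D.~Gale. Transient flows in networks. \emph{Michigan Math. J.} 6, 1959.
\bibitem{GHS} L.~Graf, T.~Harks and J.~Schwarz. Are system optimal dynamic flows implementable by tolls? arXiv:2503.07387.
\bibitem{HPSTV} T.~Harks, B.~Peis, D.~Schmand, B.~Tauer and L.~Vargas Koch. Competitive packet routing with priority lists. \emph{ACM Trans. Econ. Comput.} 6, 2018.
\bibitem{HTW} A.~Hayrapetyan, \'E.~Tardos and T.~Wexler. The effect of collusion in congestion games. In \emph{STOC 2006}.
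\bibitem{Ho} B.~Hoppe. \emph{Efficient Dynamic Network Flow Algorithms}. PhD thesis, Cornell University, 1995.
\bibitem{HT} B.~Hoppe and \'E.~Tardos. The quickest transshipment problem. \emph{Math. Oper. Res.} 25, 2000.
\bibitem{KS} R.~Koch and M.~Skutella. Nash equilibria and the price of anarchy for flows over time. \emph{Theory Comput. Syst.} 49, 2011.
\bibitem{KrS} N.~N.~Krasovskii and A.~I.~Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{Ku} H.~W.~Kuhn. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, 1953.
\bibitem{OSV} N.~Olver, L.~Sering and L.~Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. In \emph{FOCS 2021}. arXiv:2111.06877.
\bibitem{OSS} T.~Oosterwijk, D.~Schmand and M.~Schr\"oder. Bicriteria Nash flows over time. arXiv:2111.08589.
\bibitem{Ph} A.~B.~Philpott. Continuous-time flows in networks. \emph{Math. Oper. Res.} 15, 1990.
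\bibitem{SSV} R.~Scheffler, M.~Strehler and L.~Vargas Koch. Nash equilibria in routing games with edge priorities. arXiv:1803.00865.
\bibitem{Sk} M.~Skutella. An introduction to transshipments over time. arXiv:2312.04991.
\bibitem{Ti} R.~Tijdeman. The chairman assignment problem. \emph{Discrete Math.} 32, 1980.
\end{thebibliography}

\end{document}
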